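# Monotonic Differentiable Sorting Networks via the Mean Value Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable sorting networks replace each comparison by a sigmoid-weighted average of its two inputs. Petersen, Borgelt, Kuehne, and Deussen showed that three particular sigmoid functions make these networks monotonic with bounded error, and that one of them is optimal. Their proof treats the three functions separately and uses further arguments to relate monotonicity and error to the decay of the sigmoid's derivative. We replace these separate arguments by one application of the mean value theorem: the error of a swap at gap $x$ equals $\xi^2f'(\xi)$ for some $\xi>x$. Monotonicity, the exact error constants, and the decay criteria can be read off from this identity. The network bound then takes one triangle inequality, and optimality takes one function evaluation.

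## 1 Introduction

To learn from ordering supervision, gradients have to pass through a sorting algorithm. Differentiable sorting networks [2] achieve this by softening each comparison with a sigmoid function $f$. Two properties of hard sorting are then at risk: raising an input may lower an output, and the outputs may drift away from the sorted values.

Petersen et al. [1] showed how to retain both properties. Their main result is that the reciprocal, Cauchy, and optimal sigmoids produce monotonic networks. At Lipschitz constant $1$ and depth $\ell$, the errors are at most $\ell/4$, $\ell/\pi^2$, and $\ell/16$, and no monotonic swap improves on the constant $1/16$. They also give two decay criteria. Monotonicity forces $f'\in\Omega(1/x^2)$, in the sense that $\limsup_{x\to\infty}x^2f'(x)>0$. The condition $f'\in\mathcal O(1/x^2)$ is sufficient for a bounded error, and it is necessary if the swap is monotonic.

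**Contributions.** We give a short, self-contained proof of all these statements, which make up Theorems 5 and 8–12 and Corollary 6 of [1]. The simplification comes from working with $x^2f'(x)$ throughout. In [1], only the asymptotic size of this function is used. We show that it also certifies monotonicity and determines the exact error. For the three sigmoids, both can be seen by inspection.

## 2 Related Work

Petersen et al. [2] introduced differentiable sorting networks based on the logistic function. The theory considered here is from their subsequent paper [1] and reappears in Petersen's thesis [3]. We know of no other proof of it. Two of our ingredients, the substitution $z=1/x$ and a product-rule identity, already occur in the proof of [1, Thm. 8], where they serve only for upper bounds. The Lipschitz estimate behind optimality is also from [1].

Kim et al. [4] study the deviation of a soft swap from a hard one, which they call the softening error, and remove it from the forward pass. They note that both outputs of a swap have the same error, and refer to [1] for the analysis of the sigmoids.

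Pinelis [5] and Anderson et al. [6] treat the monotone form of l'Hôpital's rule. Our Lemma 4 is the standard mean value argument for that rule, applied to $f(-x)/(1/x)$. Theorem 5(i) is an instance of the rule.

Chen et al. [7] study distributions for which $x^2$ times the density is non-decreasing, in the context of risk diversification. They call them *inverted concave*. Their examples include the Pareto and absolute Cauchy distributions, whose tails are, up to scaling, those of the reciprocal and Cauchy sigmoids.

Our network bound is the usual argument from numerical analysis that local errors add up under non-expansive steps. None of the results above is assumed in what follows.

## 3 Background: Sorting Networks

A sorting network of depth $\ell$ is a composition $H=H_\ell\circ\dots\circ H_1$ of maps on $\mathbb R^n$ that sorts every input. Each layer $H_k$ acts on disjoint pairs of wires, placing the minimum of a pair on one wire and the maximum on the other. Unpaired wires keep their values.

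### 3.1 Differentiable Sorting Networks

We use the definitions of [1].

**Definition 1 (Sigmoid Function).** A sigmoid is a continuous non-decreasing function $f:\mathbb R\to[0,1]$ with $f(x)+f(-x)=1$ and $\lim_{x\to-\infty}f(x)=0$.

**Definition 2 (Soft Swaps and Networks).** The swap given by $f$ has the outputs

$$
\mathit{min}_f(a,b)=a\,f(b-a)+b\,f(a-b),\qquad
\mathit{max}_f(a,b)=a\,f(a-b)+b\,f(b-a).
$$

Substituting these for $\min$ and $\max$ turns $H_k$ into a soft layer $S_k$, and $H$ into the differentiable sorting network $S=S_\ell\circ\dots\circ S_1$.

**Definition 3 (Monotonicity and Error).** A swap or network is *monotonic* if every output is non-decreasing in every input. The *error* of the swap is $\epsilon=\sup_x h(x)$, where

$$
h(x)=\mathit{min}_f(x,0)=x\,f(-x).
$$

The error may be infinite. It is always positive, because $f$ is continuous and $f(0)=\frac12$.

## 4 Monotonicity and Error-Bounds

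We first treat general sigmoids, and then specialize to those of [1] in Section 4.2.

### 4.1 Theory

Both outputs of a swap are symmetric in $a$ and $b$. From $f(x)+f(-x)=1$ we get

$$
\mathit{min}_f(a,b)=b+h(a-b),\qquad \mathit{max}_f(a,b)=b-h(b-a). \tag{1}
$$

Hence the swap is monotonic exactly when $h$ is non-decreasing. For $x\le0$, the function $h(x)=-|x|\,f(|x|)$ is always non-decreasing and non-positive. As $h$ is continuous, monotonicity and error are both decided on $x>0$. There, we compare $h$ with

$$
q(x)=x^2f'(x).
$$

**Lemma 4 (Mean Value Identity).** *Let $f$ be a differentiable sigmoid. For every $x>0$ there is a $\xi>x$ such that*

$$
q(x)+x\,h'(x)\;=\;h(x)\;=\;q(\xi). \tag{2}
$$

*Proof.* Since $f'$ is even, the first equality is the product rule. For the second, let $g(z)=f(-1/z)$ for $z>0$ and $g(0)=0$. Then $g$ is continuous on $[0,\infty)$, and $g'(z)=q(1/z)$ for $z>0$. The chord of $g$ over $[0,1/x]$ has slope $x\,f(-x)=h(x)$. By the mean value theorem, this slope equals $g'(1/\xi)=q(\xi)$ for some $\xi>x$. ∎

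**Theorem 5 (Monotonicity and Error of Swaps).** *Let $f$ be a differentiable sigmoid.*

*(i) If $q$ is non-decreasing on $(0,\infty)$, the swap is monotonic.*

*(ii) If the swap is monotonic, then*

$$
0<\epsilon=\lim_{x\to\infty}h(x)=\limsup_{x\to\infty}\,x^2f'(x). \tag{3}
$$

*In particular, $f'\in\Omega(1/x^2)$, and the error is finite only if $f'\in\mathcal O(1/x^2)$.*

*(iii) If $f'\in\mathcal O(1/x^2)$, the error is finite, whether or not the swap is monotonic.*

*Proof.* Each part follows from (2).

(i) We have $x\,h'(x)=q(\xi)-q(x)\ge0$.

(ii) Since $h'\ge0$, we have $q(x)\le h(x)\le\sup_{t>x}q(t)$. Let $x\to\infty$, and note that $h(x)$ increases to $\epsilon$.

(iii) If $q\le c$ on $(x_0,\infty)$ with $x_0>0$, then $h\le c$ there as well. For $x\le x_0$ we have $h(x)\le x_0$. ∎

The step from swaps to networks does not need differentiability.

**Theorem 6 (Monotonicity and Error of Networks).** *Let $f$ be any sigmoid.*

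*(i) If the swap is monotonic, so is $S$.*

*(ii) If $\epsilon$ is finite, then $\|S(u)-H(u)\|_\infty\le\epsilon\ell$ for all $u\in\mathbb R^n$.*

*Proof.* (i) Compositions of monotonic maps are monotonic.

(ii) In (1), let $b$ be the smaller input for $\mathit{min}_f$ and the larger input for $\mathit{max}_f$. This shows that each soft output is at distance $h(|a-b|)\le\epsilon$ from the hard one. Also, moving two numbers by at most $\delta$ moves their minimum and maximum by at most $\delta$. Thus, for all $v,w\in\mathbb R^n$,

$$
\|S_k(v)-H_k(w)\|_\infty\le\|S_k(v)-H_k(v)\|_\infty+\|H_k(v)-H_k(w)\|_\infty\le\epsilon+\|v-w\|_\infty .
$$

The two networks start at the same vector, and each layer increases their distance by at most $\epsilon$. ∎

**Discussion.** We read $\Omega$ as a statement about the limit superior, as does the last step in the proof of [1, Thm. 5]. If $q$ has a limit, which is the case written out there, (3) also gives $f'(x)\ge c/x^2$ for some $c>0$ and *all* large $x$. Without an additional assumption, this stronger conclusion is false (Supplementary Material A).

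### 4.2 Sigmoid Functions

Replacing $f(x)$ by $f(\alpha x)$ with $\alpha>0$ replaces $h(x)$ by $h(\alpha x)/\alpha$. This preserves monotonicity, divides the error by $\alpha$, and multiplies the Lipschitz constant by $\alpha$. It therefore suffices to consider one inverse temperature for each function. Normalized to Lipschitz constant $1$, the reciprocal, Cauchy, and optimal sigmoids of [1] are

$$
f_{\mathcal R}(x)=\frac12+\frac{x}{1+2|x|},\qquad
f_{\mathcal C}(x)=\frac12+\frac{\arctan(\pi x)}{\pi},\qquad
f_{\mathcal O}(x)=\begin{cases}-\frac1{16x}&x<-\frac14,\\[2pt] \frac12+x&|x|\le\frac14,\\[2pt] 1-\frac1{16x}&x>\frac14.\end{cases}
$$

All three are differentiable. For $f_{\mathcal O}$, the pieces agree in value and slope at $\pm\frac14$.

*Table 1: The derivative of each sigmoid and the resulting function $q$, for $x>0$.*

| Function | $1/f'(x)$ | $1/q(x)$ | $\lim_{x\to\infty}q(x)$ |
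|---|---|---|---|
| $f_{\mathcal R}$ | $(2x+1)^2$ | $(2+1/x)^2$ | $1/4$ |
| $f_{\mathcal C}$ | $\pi^2x^2+1$ | $\pi^2+1/x^2$ | $1/\pi^2$ |
| $f_{\mathcal O}$ | $\max(16x^2,\,1)$ | $\max(16,\,1/x^2)$ | $1/16$ |

**Theorem 7 (Three Monotonic Sigmoids).** *The sigmoids $f_{\mathcal R}$, $f_{\mathcal C}$, and $f_{\mathcal O}$ give monotonic swaps with errors exactly $\epsilon=1/4$, $1/\pi^2$, and $1/16$, respectively. Every network of depth $\ell$ built from one of them is monotonic and has error at most $\epsilon\ell$.*

*Proof.* In each row of Table 1, $1/q$ is positive and non-increasing, so $q$ is non-decreasing. Apply Theorem 5(i) and (ii), and then Theorem 6. ∎

The logistic sigmoid needs no separate argument. It has $q(x)\to0$, so its error is finite by Theorem 5(iii), and it is not monotonic by Theorem 5(ii).

**Theorem 8 (Optimality).** *Every $1$-Lipschitz sigmoid has error $\epsilon\ge1/16$. Among those with a monotonic swap, equality holds exactly for $f_{\mathcal O}$.*

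*Proof.* The Lipschitz condition gives $f(-\frac14)\ge f(0)-\frac14=\frac14$, so

$$
\epsilon\ge h(\tfrac14)=\tfrac14\,f(-\tfrac14)\ge\tfrac1{16}. \tag{4}
$$

By Theorem 7, $f_{\mathcal O}$ attains this bound.

Conversely, let the swap be monotonic with $\epsilon=\frac1{16}$, so that equality holds throughout (4). Then $h$ reaches its supremum at $\frac14$ and stays there, which means that $f(-x)=\frac1{16x}$ for $x\ge\frac14$. On $[-\frac14,0]$, the $1$-Lipschitz function $f$ rises by the full length of the interval, so $f(x)=\frac12+x$ there. By symmetry, $f=f_{\mathcal O}$. ∎

## 5 Comparison with the Earlier Proof

Table 2 lists the arguments that have been replaced. Its first six rows all come from Lemma 4.

*Table 2: How each statement is obtained.*

| Statement | In [1] | Here |
|---|---|---|
| $f_{\mathcal R}$ is monotonic | Thirteen-line computation of a derivative and its sign (Thm. 11) | Table 1 |
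| $f_{\mathcal C}$ is monotonic | First and second derivatives of $h$, and two limits (Thm. 12) | Table 1 |
| $f_{\mathcal O}$ is monotonic | Part of its construction (Thm. 10) | Table 1 |
| Errors $1/4$ and $1/\pi^2$ | Stated without the calculation | Table 1 |
| $\Omega$-criterion | L'Hôpital's rule if $\lim q$ exists; the other case is only indicated (Thm. 5) | Equation (2), no cases |
| $\mathcal O$-criterion | An integral estimate and a differential estimate (Thm. 8) | Equation (2) |
| Network error $\epsilon\ell$ | Induction with cases for whether soft and hard values are ordered alike (Thm. 9) | One triangle inequality per layer |
| Optimality | Piece-by-piece minimization of $h$ (Thm. 10) | Evaluation at $x=\frac14$ |

## 6 Conclusion

We reproved the monotonicity, error, and optimality guarantees of Petersen et al. from the definitions and the mean value theorem. The proof also provides a test for new sigmoids: if $x^2f'(x)$ is non-decreasing on $x>0$, the resulting networks are monotonic, and its limit is the exact error of a swap.

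## Supplementary Material A: The Limit Superior Is Necessary

The following example is not used in the proofs above. It shows that the $\Omega$-criterion cannot be strengthened to a lower bound for all large $x$.

**Theorem 9 (Vanishing Derivatives).** *There is a continuously differentiable, $1$-Lipschitz sigmoid with a monotonic swap and finite error such that $f'(k)=0$ for every integer $k\ge2$.*

*Proof.* Let $w$ consist of triangular spikes with $w(k)=1$ and bases $[k-2^{-k},\,k+2^{-k}]$ for the integers $k\ge2$, and let $w=0$ elsewhere. Then $\int w=\frac12$. Set $f=f_{\mathcal O}$ on $[-1,1]$. For $x\ge1$, define

$$
h(x)=\frac1{16}\exp\int_1^x\frac{w(t)}{t}\,dt,\qquad f(-x)=\frac{h(x)}{x},\qquad f(x)=1-f(-x).
$$

The function $f$ agrees with $f_{\mathcal O}$ near $\pm1$, so it is continuously differentiable. The function $h$ is non-decreasing and at most $\sqrt e/16<1$. In particular, $f(-x)\to0$ as $x\to\infty$. For $x\ge1$,

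$$
x^2f'(x)=h(x)-x\,h'(x)=\bigl(1-w(x)\bigr)\,h(x).
$$

Hence $0\le f'\le1$ everywhere, so $f$ is a $1$-Lipschitz sigmoid, and $f'(k)=0$ for all integers $k\ge2$. ∎
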